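# A Regularized Primal-dual Active Set Method with a Dimension-free Bound for Strictly T-monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study the complementarity problem in $n$ unknowns with a continuous, coercive and strictly T-monotone operator $f$. The primal-dual active set method is known to solve it with at most $n$ reduced nonlinear systems. We allow a nonnegative linear diagonal term in these systems, and we give a method with feasible, decreasing iterates that reduces the complementarity gap by a factor $\varepsilon$ with $O(\log(1/\varepsilon)\,(1+\log\min\{n,1/\varepsilon\}))$ exactly solved systems. The constant is absolute, and no smoothness, symmetry or diagonal dominance is assumed. The method terminates finitely, and a variant handles two-sided bounds with $O(\log(1/\varepsilon)(1+\log n))$ systems. Among deterministic methods that access $f$ only through such systems, the one-sided count is optimal up to a factor $O(1+\log n)$ when $2^{-n}\le\varepsilon\le 2^{-17}$. For general nonlinear M-functions, no polylogarithmic count is possible in this model.

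**Keywords:** complementarity problem; primal-dual active set method; T-monotone operator; iteration complexity

**Classification:** AMS(2020) 90C33; 65K15; 90C60

## 1 Introduction

Complementarity problems describe obstacle and contact phenomena as well as many equilibrium models [1]. A standard tool for them is the primal-dual active set method [2], which replaces the constrained problem by a sequence of unconstrained systems. Its cost is therefore measured by the number of these systems. Li and Yang [3, Theorem 4.1] proved that for nonlinear strictly T-monotone operators the method converges monotonically and, when started from the obstacle, needs at most $n$ systems. Bounds of this type go back to Chandrasekaran [4] for Z-matrices and to Tamir [5] for Z-functions. For linear two-sided problems, a quadratic bound is given in [6]. The dependence on $n$ is also seen in practice: Papadopoulos and Hintermüller [7] showed that for obstacle problems the active set recedes one mesh layer at a time.

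Smaller counts are known for approximate solutions of linear problems. Interior point methods halve the gap of a monotone linear problem with $O(\sqrt n)$ linear systems [8]. Vladu [9] lowered this to $O(n^{1/3})$ for symmetric M-matrices, apart from the cost of recentering. For graph Laplacians, Chen, Peng and Wang [10] obtained nearly linear running time by combinatorial techniques. These analyses rely on a fixed matrix. For the nonlinear class of [3], we know of no earlier bound that is sublinear in $n$ and free of smoothness and conditioning constants.

In this paper, such a bound is proved for the whole class of [3]. We modify the method by adding a linear diagonal term to the reduced systems. A relative gap $\varepsilon$ is then reached with $O(\log(1/\varepsilon)(1+\log n))$ systems, and also with $O(\log^2(1/\varepsilon))$ systems whatever the value of $n$ (Theorem 4.1). The first bound extends to two-sided constraints (Theorem 4.2). Theorem 5.1 concerns deterministic methods that use only such systems. It shows that the dependence on $\varepsilon$ cannot be removed and that the comparison principle alone is not enough. As in [3], we count exactly solved nonlinear systems, not arithmetic operations.

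Several ingredients have precedents. The monotone active set iteration for a shifted penalty is due to Ito and Kunisch [11]. The tangent to the hyperbola $u_i\lambda_i=\text{const}$ comes from interior point methods. Raising the weights of violated constraints under an energy bound is the idea of the reweighting methods in [12, 13]. Our contribution is a rule that raises some penalties and deletes others, together with an analysis that uses only two-point inequalities for $f$.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$. Inequalities between vectors and $v^+=\max\{v,0\}$ are understood componentwise, and $(\cdot,\cdot)$ is the Euclidean inner product. We write $p(J)=\sum_{i\in J}p_i$. Logarithms have base 2, and $O(\cdot)$ estimates refer to $\varepsilon\le 1/2$.

**Definition 2.1** An operator $f:\mathbf R^n\to\mathbf R^n$ is strictly T-monotone if
$$\big(f(v)-f(z),(v-z)^+\big)>0\quad\text{whenever }(v-z)^+\ne0. \tag{1}$$
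It is coercive if $(f(v),v)/\|v\|\to\infty$ as $\|v\|\to\infty$.

In Sections 2–4, $f$ is continuous, coercive and strictly T-monotone. Adding (1) for the pairs $(v,z)$ and $(z,v)$ shows that $f$ is monotone:
$$(f(v)-f(z),v-z)\ge0. \tag{2}$$
Hence $2(f(v),v-z)\ge(f(v),v)+(f(2z),v-2z)$, and so for every fixed $z$,
$$(f(v),v-z)/\|v\|\to\infty\quad\text{as }\|v\|\to\infty. \tag{3}$$

The problem of [3] is to find $u\ge\phi$ with $f(u)\ge0$ and $(f(u),u-\phi)=0$. By (3) our assumptions are invariant under translation, so we take $\phi=0$:
$$u\ge0,\qquad f(u)\ge0,\qquad (f(u),u)=0. \tag{4}$$
Since $f$ is continuous, coercive and strictly monotone, (4) has a unique solution $u^*$ [1]. We call $y$ *feasible* if $y\ge0$ and $f(y)\ge0$. Its *gap* is $G(y)=(f(y),y)$.

**Definition 2.2** A *basic system* is a system
$$u_i=b_i\quad(i\in\mathcal A),\qquad f_i(u)+d_iu_i=g_i\quad(i\notin\mathcal A), \tag{5}$$
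with given $\mathcal A\subseteq N$, real $b_i,g_i$, and $d_i\ge0$. A *solve* returns its solution $u$ and the vector $f(u)$. A *subsolution* (*supersolution*) satisfies (5) with $\le$ (with $\ge$) in place of $=$.

The systems of [3] are those with $b=d=g=0$. An evaluation of $f$ is the case $\mathcal A=N$ and counts as a solve. Note that (5) contains no nonlinearity other than $f$, so the constraints are not hidden in the subproblem. If $f$ is affine, (5) is a linear system.

The next lemma is essentially [3, Lemmas 2.1 and 2.2].

**Lemma 2.1** (i) Let $d\ge0$. If for every $i$ either $v_i\le z_i$ or $f_i(v)+d_iv_i\le f_i(z)+d_iz_i$, then $v\le z$. In particular, every subsolution of (5) lies below every supersolution.

(ii) If $v\le z$ and $v_i=z_i$, then $f_i(v)\ge f_i(z)$.

**Proof** (i) Whenever $v_i>z_i$ we have $f_i(v)\le f_i(z)$. So the inner product in (1) is nonpositive, and $(v-z)^+=0$.

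(ii) Suppose $f_i(v)<f_i(z)$. By continuity this remains true after $v_i$ is slightly increased. By (i) the new vector is still below $z$, which is impossible. □

**Lemma 2.2** Every basic system has a unique solution.

**Proof** Uniqueness follows from Lemma 2.1. Let $z$ equal $b$ on $\mathcal A$ and $0$ elsewhere. For $u$ with $u_{\mathcal A}=b_{\mathcal A}$,
$$\sum_{i\notin\mathcal A}(f_i(u)+d_iu_i-g_i)u_i\ge(f(u),u-z)-\|g\|\,\|u-z\|.$$
By (3) this is positive when $\|u-z\|$ is large. Brouwer's theorem then gives a solution. □

**Lemma 2.3** If $y$ is feasible, then $y\ge u^*$ and
$$G(y)=(f(y)-f(u^*),y-u^*)+(f(y),u^*)+(f(u^*),y), \tag{6}$$
where all three terms are nonnegative.

**Proof** For each $i$, either $u_i^*=0\le y_i$ or $f_i(u^*)=0\le f_i(y)$. Thus $u^*\le y$ by Lemma 2.1. Identity (6) follows from $(f(u^*),u^*)=0$, and the signs follow from (2) and feasibility. □

## 3 The regularized active set iteration

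Fix a feasible $y$ with $G:=G(y)>0$, and a number $\Omega\ge\max\{G,(f(0)^+,y)\}$. Put
$$I=\{i:y_i>0\},\qquad w_i=y_if_i(y),\qquad r_i(u)=1-u_i/y_i\quad(i\in I).$$
Then $w(I)=G$, and $u_i<0$ is equivalent to $r_i(u)>1$. For weights $p_i\ge0$ and a shift $\beta\in\{0,\frac12\}$, let $S(p,\beta)$ be the system
$$\begin{cases}u_i=0,& i\notin I,\\[1mm] y_if_i(u)=\dfrac{w_i}{2}\big(1+r_i(u)\big)+p_i\big(r_i(u)-\beta\big),& i\in I.\end{cases} \tag{7}$$
This is a basic system with $d_i=(w_i/2+p_i)/y_i^2$. The first term on the right aims at halving the gap. The second is a penalty that restores feasibility.

**Algorithm 1** (reduction of the gap)

**Step 1** Set $t:=0$ and
$$p_i^0=G\Big(\frac1n+\frac{y_if_i(0)^+}{\Omega}\Big),\qquad i\in I.$$

**Step 2** Let $v^t$ solve $S(p^t,\frac12)$. Put $r^t=r(v^t)$ and
$$\mathcal V_t=\{i\in I:r_i^t>1\},\qquad \mathcal Z_t=\{i\in I:r_i^t<\tfrac12\}.$$

**Step 3** If $\mathcal V_t=\emptyset$ and $p^t(\mathcal Z_t)\le G$, go to Step 4. Otherwise put
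$$p_i^{t+1}=\begin{cases}4p_i^t,&i\in\mathcal V_t,\\ 0,&i\in\mathcal Z_t,\\ p_i^t,&\text{otherwise},\end{cases}$$
set $t:=t+1$ and return to Step 2.

**Step 4** Put $q_i=0$ on $\mathcal Z_t$ and $q_i=p_i^t(r_i^t-\frac12)/r_i^t$ on $I\setminus\mathcal Z_t$. Return the solution $y'$ of $S(q,0)$.

**Lemma 3.1** The solution $u$ of $S(p,\beta)$ satisfies $u\le y$. Moreover, with $r=r(u)$,
$$(f(y)-f(u),y-u)+\sum_{i\in I}p_ir_i(r_i-\beta)\le G/8. \tag{8}$$

**Proof** We have $r(y)=0$ and $w_i\ge w_i/2-\beta p_i$. So $y$ is a supersolution of (7), and $u\le y$. Since $y_i-u_i=r_iy_i$ on $I$ and $y_i=u_i$ off $I$, equation (7) gives
$$(f(y)-f(u),y-u)=\sum_{i\in I}r_i\big(w_i-y_if_i(u)\big)=\sum_{i\in I}\frac{w_i}2r_i(1-r_i)-\sum_{i\in I}p_ir_i(r_i-\beta).$$
Now use $r_i(1-r_i)\le\frac14$. □

We apply (8) to $v^t$. By (2) and the inequality $r(\frac12-r)\le\frac1{16}$,
$$\sum_{i\in I\setminus\mathcal Z_t}p_i^tr_i^t\big(r_i^t-\tfrac12\big)\le\frac G8+\frac{p^t(\mathcal Z_t)}{16}. \tag{9}$$
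The terms on the left are nonnegative, and $r_i^t(r_i^t-\frac12)>\frac12$ on $\mathcal V_t$. Hence
$$p^t(\mathcal V_t)\le\frac G4+\frac{p^t(\mathcal Z_t)}8. \tag{10}$$

**Lemma 3.2** Algorithm 1 uses at most $2T+3$ solves, where $T=\lceil\log\min\{n,2\Omega/G\}\rceil$.

**Proof** Firstly, we show that the vectors $v^t$ increase. The update in Step 3 satisfies $(p_i^{t+1}-p_i^t)(r_i^t-\frac12)\ge0$ for all $i\in I$. Thus $v^t$ is a subsolution of $S(p^{t+1},\frac12)$, and $v^t\le v^{t+1}$. It follows that $\mathcal V_{t+1}\subseteq\mathcal V_t$, and therefore
$$p_i^t=4^tp_i^0\qquad(i\in\mathcal V_t). \tag{11}$$

Next we bound the total weight $P_t=p^t(I)$. The choice of $\Omega$ gives $P_0\le2G$. By (10),
$$P_{t+1}=P_t+3p^t(\mathcal V_t)-p^t(\mathcal Z_t)\le P_t+\tfrac34G. \tag{12}$$
Hence $P_t\le(2+\frac34t)G$.

We now prove that $\mathcal V_t=\emptyset$ for every $t\ge T$ that the algorithm reaches. For such $t$, either $2^t\ge n$ or $2^t\ge2\Omega/G$.

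Suppose $\mathcal V_t\ne\emptyset$. By (10) and (11),
$$\frac{4^tG}{n}\le p^t(\mathcal V_t)\le\frac G4+\frac{P_t}8\le\Big(\frac12+\frac{3t}{32}\Big)G<2^tG.$$
So $2^t<n$, and we must have $2^t\ge2\Omega/G$. For $i\in\mathcal V_t$, (7) and (11) then give
$$y_if_i(v^t)\ge\tfrac12p_i^t\ge\frac{4^tG}{2\Omega}\,y_if_i(0)^+\ge y_if_i(0).$$
Thus $f_i(0)\le f_i(v^t)$ on $\mathcal V_t$, while $0\le v_i^t$ for all other $i$. Lemma 2.1 yields $v^t\ge0$, which contradicts $\mathcal V_t\neq\emptyset$.

Finally, if the test in Step 3 fails at some $t\ge T$, then $p^t(\mathcal Z_t)>G$. The equality in (12) gives $P_{t+1}<P_t-G$. Since $P_T\le(T+2)G$ and all weights are nonnegative, this happens at most $T+1$ times. So Step 2 is executed at most $T+(T+1)+1$ times, and Step 4 adds one solve. □

**Lemma 3.3** The output $y'$ is feasible, $y'\le y$, and $G(y')\le\frac{11}{16}G$.

**Proof** Let $t$ be the last index. Then $v^t\ge0$, because $\mathcal V_t=\emptyset$. Also
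$$q_ir_i^t=p_i^t(r_i^t-\tfrac12)^+\ge p_i^t(r_i^t-\tfrac12),$$
so $v^t$ is a subsolution of $S(q,0)$. Together with Lemma 3.1 this gives $0\le v^t\le y'\le y$. Hence $r_i':=r_i(y')\in[0,1]$, and (7) shows that $f_i(y')\ge0$ on $I$. Off $I$, Lemma 2.1(ii) gives $f_i(y')\ge f_i(y)\ge0$. So $y'$ is feasible.

On $I\setminus\mathcal Z_t$ we have $1/r_i^t\le4r_i^t$. By (9) and the test in Step 3,
$$q(I)\le4\Big(\frac G8+\frac G{16}\Big)=\frac34G.$$
Since $y_i'=(1-r_i')y_i$, we obtain
$$G(y')=\sum_{i\in I}\Big[\frac{w_i}2\big(1-r_i'^{\,2}\big)+q_ir_i'(1-r_i')\Big]\le\frac G2+\frac{q(I)}4\le\frac{11}{16}G.\qquad\square$$

## 4 The primal-dual active set method

We repeat Algorithm 1 and use each feasible iterate to predict the active set of $u^*$.

**Algorithm 2** (the regularized primal-dual active set method)

**Step 1** Evaluate $f(0)$ and solve $f(u^0)=f(0)^+$. Set $k:=0$.

**Step 2** Put $G_k=G(u^k)$ and $\mathcal A_k=\{i\in N:u_i^k\le\sqrt{G_k}\}$. Solve
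$$\bar u_i=0\quad(i\in\mathcal A_k),\qquad f_i(\bar u)=0\quad(i\notin\mathcal A_k). \tag{13}$$
If $\bar u$ is feasible, stop and return $\bar u$.

**Step 3** Let $u^{k+1}$ be the output of Algorithm 1 with $y=u^k$ and $\Omega=G_0$. Set $k:=k+1$ and return to Step 2.

For $0<\varepsilon<1$ define
$$M(\varepsilon)=2+4\Big\lceil\log\frac1\varepsilon\Big\rceil\Big(2+\Big\lceil\log\min\Big\{n,\frac2\varepsilon\Big\}\Big\rceil\Big).$$

**Theorem 4.1** Let $f$ be continuous, coercive and strictly T-monotone. Then Algorithm 2 is well defined and has the following properties.

(i) Every $u^k$ is feasible, $u^*\le u^{k+1}\le u^k$, and
$$(f(u^k)-f(u^*),u^k-u^*)\le G_k\le(11/16)^kG_0.$$

(ii) For every $\varepsilon\in(0,1)$, after at most $M(\varepsilon)$ solves the algorithm has either returned $u^*$ or produced an iterate with $G_k\le\varepsilon G_0$.

(iii) The algorithm returns $u^*$ after finitely many solves. If $G_0=0$, it needs three. Otherwise it needs at most $M(\varepsilon_*)+1$, where $\varepsilon_*=\frac12\min\{1,\delta^2/G_0\}$ and $\delta$ is the smallest positive number among the entries of $u^*$ and $f(u^*)$. Strict complementarity is not required.

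**Proof** Since $f(u^0)\ge f(0)$, Lemma 2.1 gives $u^0\ge0$. So $u^0$ is feasible and $G_0=(f(0)^+,u^0)$. A feasible solution of (13) solves (4), so the algorithm can only return $u^*$.

Suppose that $u^k$ is feasible, $u^k\le u^0$ and $G_k\le G_0$. If $G_k=0$, then $u^k=u^*$ solves (13) and the algorithm stops. Otherwise $\Omega=G_0$ is admissible in Algorithm 1, because $(f(0)^+,u^k)\le G_0$. Lemma 3.3 carries the three properties over to $u^{k+1}$ and gives $G_{k+1}\le\frac{11}{16}G_k$. With Lemma 2.3 this proves (i).

Next we count the solves. Since $(11/16)^2<1/2$, at most $2\lceil\log(1/\varepsilon)\rceil$ indices $k$ satisfy $G_k>\varepsilon G_0$. For each of them, Lemma 3.2 shows that Steps 2 and 3 together use at most $2\lceil\log\min\{n,2/\varepsilon\}\rceil+4$ solves. Step 1 uses two. This proves (ii).

We turn to (iii). The case $G_0=0$ was treated above. If $G_0>0$, then $f(0)\ne0$, so $u^*$ and $f(u^*)$ do not both vanish and $\delta$ is defined. Suppose $G_k<\delta^2$. By Lemma 2.3,
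$$u_i^*>0\ \Longrightarrow\ u_i^k\ge\delta>\sqrt{G_k},\qquad f_i(u^*)>0\ \Longrightarrow\ u_i^k\le G_k/\delta\le\sqrt{G_k}.$$
Thus $u^*$ vanishes on $\mathcal A_k$ and $f(u^*)$ vanishes off $\mathcal A_k$. By Lemma 2.2, $\bar u=u^*$. Now apply (ii) with $\varepsilon=\varepsilon_*$. □

**Remark 4.1** The algorithm needs neither $\varepsilon$ nor $\delta$, and it does $O(n)$ additional work per solve. If its solves are alternated with those of the method in [3], then $u^*$ is found within twice the smaller of the two counts. So an $O(n)$ bound can be kept when $\delta$ is very small.

We now consider two-sided bounds. Given $\psi\in\mathbf R^n$ with $\psi>0$, we seek $u\in[0,\psi]$ such that $(f(u),v-u)\ge0$ for all $v\in[0,\psi]$. The gap of a point $u\in[0,\psi]$ is
$$\Gamma(u)=\max_{v\in[0,\psi]}(f(u),u-v)=(f(u)^+,u)+\big((-f(u))^+,\psi-u\big).$$
It vanishes exactly at the solution.

**Theorem 4.2** Let $f$ be continuous, coercive and strictly T-monotone. Let $y\in[0,\psi]$, and suppose that $f(0)$, $f(\psi)$ and $f(y)$ are known. Then at most $3\lceil\log n\rceil+3$ solves produce a point $y'\in[0,\psi]$ with $\Gamma(y')\le\frac{29}{32}\Gamma(y)$. Consequently, $O(\log(1/\varepsilon)(1+\log n))$ solves reduce $\Gamma$ by a factor $\varepsilon$.

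**Proof** Put $\mu=(-f(y))^+$, $G=(f(y)^+,y)$ and $H=(\mu,\psi-y)$, so that $\Gamma(y)=G+H$. We may assume $\Gamma(y)>0$. Replacing $f$ by $u\mapsto-f(\psi-u)$ and $y$ by $\psi-y$ preserves the assumptions and the class of basic systems, and it exchanges $G$ and $H$. So we may assume $G\ge H$. Let $E=G/8>0$.

For a vector $a>0$ define
$$F_i^a(u)=f_i(u)+\mu_i-\frac{\mu_i^2}{a_i}(y_i-u_i).$$
This operator is continuous, coercive and strictly T-monotone, and its basic systems are basic systems for $f$. Since $F^a(y)=f(y)^+$, the point $y$ is feasible for $F^a$ with gap $G$. Write $S^a(p,\beta)$ for system (7) with $F^a$ in place of $f$. Its right-hand side does not depend on $a$.

Let $x(a)$ solve $S^a(0,0)$, and put $\xi_i(a)=\mu_i(y_i-x_i(a))$. Lemma 3.1 for $F^a$ and inequality (2) for $f$ give
$$x(a)\le y,\qquad\sum_{i\in N}\frac{\xi_i(a)^2}{a_i}\le\big(F^a(y)-F^a(x(a)),\,y-x(a)\big)\le E. \tag{14}$$

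Firstly, we choose $a$. Let
$$a_i^0=E,\qquad a_i^{s+1}=\max\{\xi_i(a^s),E/n\}.$$
We claim that $\xi(a^s)\le a^s$ for all $s$. For $s=0$ this follows from (14). If it holds for $s$, then $a^{s+1}\le a^s$. Because $x(a^s)\le y$, the vector $x(a^s)$ is then a subsolution of $S^{a^{s+1}}(0,0)$. Hence $\xi(a^{s+1})\le\xi(a^s)\le a^{s+1}$, which proves the claim.

By (14) and the inequality $\xi_i\le a_i/4+\xi_i^2/a_i$,
$$a^{s+1}(N)\le\tfrac14a^s(N)+2E,\qquad\text{so}\qquad a^s(N)\le\big(4^{-s}n+\tfrac83\big)E.$$
After $s=\lceil\log n\rceil$ solves we therefore have a vector $a=a^s$ with $\xi(a)\le a$ and $a(N)\le4E$.

Next we run Algorithm 1 for $F^a$ from $y$, with any admissible $\Omega$. It uses at most $2\lceil\log n\rceil+3$ solves and returns $y'$ with
$$0\le y'\le y,\qquad F^a(y')\ge0,\qquad(F^a(y'),y')\le\tfrac{11}{16}G.$$
The point $y'$ solves $S^a(q,0)$ for some $q\ge0$. Since $r(x(a))\ge0$, the vector $x(a)$ is a subsolution of this system, and so $y'\ge x(a)$. Thus $\xi_i':=\mu_i(y_i-y_i')\in[0,a_i]$, and
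$$f(y')=F^a(y')-\nu,\qquad \nu_i=\mu_i(1-\xi_i'/a_i)\in[0,\mu_i].$$
Both $F^a(y')$ and $\nu$ are nonnegative. Therefore
$$\Gamma(y')\le(F^a(y'),y')+(\nu,\psi-y')\le\frac{11}{16}G+H+\sum_{i\in N}\xi_i'\Big(1-\frac{\xi_i'}{a_i}\Big).$$
The last sum is at most $a(N)/4\le G/8$. Hence $\Gamma(y')\le\frac{13}{16}G+H\le\frac{29}{32}\Gamma(y)$. □

## 5 Lower bounds

In this section, a *method* is a deterministic procedure that knows $n$, chooses basic systems adaptively, and learns about $f$ only from the returned pairs $(u,f(u))$. It *attains accuracy* $\varepsilon$ for $f$ if its output $y$ is feasible and $G(y)\le\varepsilon G_0$, with $G_0$ defined as in Algorithm 2.

Recall that $f$ is an M-function [14] if it has property (ii) of Lemma 2.1 and $f(v)\le f(z)$ implies $v\le z$. The proof below uses a resisting oracle in the sense of Nemirovsky and Yudin [15].

**Theorem 5.1** (i) A method that attains accuracy $\varepsilon\in(0,1)$ for all continuously differentiable, coercive, strictly T-monotone operators on $\mathbf R^n$ needs at least
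$$\min\Big\{n,\Big\lfloor\frac1{17}\log\frac1\varepsilon\Big\rfloor\Big\}$$
solves in the worst case. In particular, computing $u^*$ exactly needs at least $n$ solves in the worst case.

(ii) There is a family of continuously differentiable, coercive M-functions on $\mathbf R^n$, with uniquely solvable basic systems, on which attaining accuracy $1/(5000n)$ needs at least $n$ solves in the worst case.

**Proof** Let
$$\sigma(s)=\int_0^s\min\{1,\tfrac14(5-|\tau|)^+\}\,d\tau.$$
Then $\sigma$ is odd, $0\le\sigma'\le1$, and $\sigma'$ is $\frac14$-Lipschitz. Also $\sigma(s)=s$ on $[-1,1]$ and $\sigma(s)=3$ for $s\ge5$. Choose an odd $C^1$ function $\chi$ with $0\le\chi'\le100$, $\chi=0$ on $[0,\frac1{16}]$ and $\chi=6$ on $[\frac18,\infty)$.

For $\theta\in\{-1,0,1\}^n$ put $e_0=0$ and, for $j=1,\dots,n$,
$$e_j(u)=\chi(e_{j-1}(u))+\sigma(u_j)-\theta_j^+,\qquad h_j(u)=\sigma\big(\theta_j+\chi(e_{j-1}(u))\big),$$
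$$f_j(u)=\rho^j\big(u_j-h_j(u)\big).$$
We take $\rho=300^{-2}$ for (i) and $\rho=1$ for (ii).

Firstly, we check the properties of $f$. It is $C^1$, and it is coercive because $|h_j|\le3$. The function $h_j$ depends only on $u_1,\dots,u_{j-1}$, and $0\le\partial h_j/\partial u_i\le100^{j-i}$ for $i<j$. By induction on $j$, $f$ is an M-function. For $\rho=300^{-2}$, put $x_j=\rho^{j/2}(v_j-z_j)^+$. Then
$$(f(v)-f(z),(v-z)^+)\ge\sum_jx_j^2-\sum_{i<j}3^{-(j-i)}x_ix_j\ge\frac12\sum_jx_j^2,$$
so $f$ is strictly T-monotone. For both values of $\rho$ we have $f_j(0)^+\le3\rho^j$ and $u_j^0\le6$. Hence
$$G_0\le18\sum_{j=1}^n\rho^j. \tag{15}$$

Every basic system can be written as
$$u_j=\alpha_jh_j(u)+\eta_j,\qquad 0\le\alpha_j\le1, \tag{16}$$
where $\alpha_j$ and $\eta_j$ depend only on $\rho$ and the data of (5). It is solved uniquely by forward substitution. At its solution, $u_j$, $h_j$ and $e_j$ depend on $\theta$ only through $\theta_1,\dots,\theta_j$.

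Next, consider a method that uses at most $m<n$ solves. We fix $\theta_1,\dots,\theta_m$ in turn so that the first $j$ answers do not depend on $\theta_{j+1},\dots,\theta_n$.

Suppose that $\theta_1,\dots,\theta_{j-1}$ have been fixed. Then the $j$th system is determined, and so is the value $c=\chi(e_{j-1})$ at its solution. At that solution,
$$e_j=c+\gamma(\theta_j)-\theta_j^+,\qquad\gamma(s)=\sigma\big(\alpha_j\sigma(s+c)+\eta_j\big).$$
The derivative $\gamma'$ is $\frac12$-Lipschitz, so $|\gamma(1)-2\gamma(0)+\gamma(-1)|\le\frac12$. The same second difference of $s^+$ equals $1$. Thus the second difference of $e_j$, as a function of $\theta_j$, has modulus at least $\frac12$. We can therefore fix $\theta_j$ so that $|e_j|\ge\frac18$.

If $|e_{l-1}|\ge\frac18$, then $\chi(e_{l-1})=\pm6$. Whatever $\theta_l$ is, it follows that $h_l=3\operatorname{sign}e_{l-1}$, that $e_l$ has the sign of $e_{l-1}$, and that $|e_l|\ge2$. Hence $h_l=3\operatorname{sign}e_j$ for all $l>j$. By (16), the $j$th answer does not depend on $\theta_{j+1},\dots,\theta_n$. This completes the induction, and so the output $y$ does not depend on $\theta_{m+1}$.

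We now show that a feasible $y$ with $G(y)<\rho^{m+1}/256$ must satisfy
$$0\le y_j-\theta_j^+<\tfrac1{16},\qquad j=1,\dots,m+1. \tag{17}$$
Assume $\chi(e_{j-1}(y))=0$, which is true for $j=1$. Then $f_j(y)=\rho^j(y_j-\theta_j)$, and feasibility gives $y_j\ge\theta_j^+$. Moreover,
$$(y_j-\theta_j^+)^2\le y_j(y_j-\theta_j)\le\rho^{-j}G(y)<\tfrac1{256}.$$
So $e_j(y)=\sigma(y_j)-\sigma(\theta_j^+)\in[0,\frac1{16})$ and $\chi(e_j(y))=0$. This proves (17) by induction.

The same $y$ cannot satisfy (17) for both $\theta_{m+1}=0$ and $\theta_{m+1}=1$. Hence for some $\theta$ the output is infeasible or has gap at least $\rho^{m+1}/256$.

In case (i), $\rho>2^{-17}$, and $G_0<19\rho$ by (15). If $m<\lfloor\frac1{17}\log\frac1\varepsilon\rfloor$, then $\varepsilon\le2^{-17(m+1)}$ and $\varepsilon G_0<\rho^{m+1}/256$. In case (ii), $\varepsilon G_0\le18/5000<1/256$. In both cases the method fails. □

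**Remark 5.1** Part (i) shows that the order $n$ in [3] cannot be improved in this model by a bound for exact solution that depends on $n$ alone. For $2^{-n}\le\varepsilon\le2^{-17}$, Theorem 4.1(ii) exceeds the lower bound by a factor $O(1+\log\min\{n,1/\varepsilon\})$. We do not know whether this factor can be removed. Part (ii) shows that the hypothesis of Theorem 4.1 cannot be weakened to the M-function property, although that property suffices for bounds of order $n$ [5].

## 6 Examples

We close with two consequences of the estimates above. No computations are reported.

**Example 6.1** The test problem of [3] on the unit square has
$$f_i(u)=(A_hu)_i+\frac{u_i}{1+|u_i|}+c_i,\qquad-8\le c_i\le3.$$
Here $A_h$ is the five-point discretization of $-\Delta$ with zero boundary values and mesh size $h$. The absolute value does not change the problem on $u\ge0$.

The smallest eigenvalue of $A_h$ is at least $8$, and $0\le f_i(u^0)-f_i(0)\le8$. Hence $\|u^0\|\le\sqrt n$ and $h^2G_0\le3h^2n\le3$. Theorem 4.1 gives
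$$h^2\big(A_h(u^k-u^*),u^k-u^*\big)\le3\,(11/16)^k.$$
So an error $\varepsilon$ in the discrete energy norm is reached with $O(\log^2(1/\varepsilon))$ solves, uniformly in $h$.

**Example 6.2** Let $c_{ij}=c_{ji}\ge0$ be the weights of a connected graph, let $\kappa_i\ge0$ be not all zero, and let $1<p<\infty$. The graph $p$-Laplacian
$$f_i(u)=\sum_jc_{ij}|u_i-u_j|^{p-2}(u_i-u_j)+\kappa_i|u_i|^{p-2}u_i-g_i$$
is continuous and coercive. In the inner product (1), each edge and each node contributes a nonnegative term. All terms vanish only if $(v-z)^+$ is constant and is zero at the nodes with $\kappa_i>0$. So $f$ is strictly T-monotone. It is not differentiable for $p<2$ and not strongly monotone for $p>2$. Theorems 4.1 and 4.2 nevertheless apply, and their counts for a given relative gap do not depend on $p$ or on the weights.
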